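\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\nnot}{\mathtt{not}\ }
\newcommand{\SUM}{\mathit{SUM}}
\newcommand{\AVG}{\mathit{AVG}}
\newcommand{\COUNT}{\mathit{COUNT}}
\newcommand{\MAX}{\mathit{MAX}}
\newcommand{\MIN}{\mathit{MIN}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}

\title{Representing Aggregates with Disequality by Weight Constraints:\\
Logarithmic Encodings for Bounded Values and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and You related aggregate programs, under the semantics of conditional satisfaction, to strongly satisfiable weight constraint programs. Their translation theorem excludes the operator $\neq$, and they left its treatment for $\SUM$ and $\AVG$ open. We remove this restriction and obtain a one-to-one correspondence between answer sets and stable models. A $\SUM$ or $\AVG$ disequality over $n$ atoms, with integer values of magnitude at most $\Delta$, is represented by $O(\Delta^4\log n+\Delta^7)$ weight constraints of total size $O(\Delta^4n\log n+\Delta^7)$. Recursion through the aggregate is unrestricted, and no disjunction is used. Every other standard aggregate takes constantly many constraints of linear size. We also prove two unconditional lower bounds for modular encodings, where we count body constraints and head literals. For every fixed $\Delta\ge2$, the order $\log n$ is optimal. For every $\varepsilon>0$ and all large $\Delta$, some aggregate with $(\log\Delta)^{O_\varepsilon(1)}$ atoms requires a count of at least $\Delta^{1-\varepsilon}$ in every one-to-one encoding, which matches the exponent of dynamic programming.
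\end{abstract}

\noindent\textbf{Keywords:} Stable models, weight constraints, aggregates, conditional satisfaction, succinctness.

\section{Introduction}

Answer set programming offers two common ways of stating a condition on a set of atoms. Weight constraints come with the \emph{stable model semantics} of Simons, Niemel\"a and Soininen \cite{SNS}, which solvers support directly. Aggregates have several semantics, surveyed in \cite{AFG21}. We study the one of Pelov, Denecker and Bruynooghe \cite{PDB}, in the formulation by conditional satisfaction \cite{SP,SPT}. As in \cite{LY}, we call it the \emph{answer set semantics}.

Liu and You \cite{LY} connected the two semantics through \emph{strongly satisfiable} programs, a class that contains all programs without upper bounds in rule bodies. Their representation theorem \cite[Theorem~7]{LY} translates an aggregate program in which $\neq$ does not occur into a strongly satisfiable program of linear size. They also handled $\COUNT\neq k$, by splitting it into $<$ and $>$, and showed that such a split fails for sums. Their paper closes by asking how $\SUM\neq k$ and $\AVG\neq k$ should be included.

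To our knowledge, the treatments of these two aggregates available today either are large or concern another semantics. Unfolding into normal rules \cite{PDB03,SPE} is exact, but can be exponential even for small values. The textbook dynamic program for subset sum \cite{Bellman} uses $O(n^2\Delta)$ constraints for $n$ atoms with integer values of magnitude at most $\Delta$. Pelov's bounded approximation is tractable, but loses answer sets (see \cite{VBD}). The rewriting of Alviano, Faber and Gebser \cite{AFG15} is designed for a different semantics and introduces disjunction.

In this paper we extend the representation theorem to $\SUM$, $\COUNT$, $\AVG$, $\MIN$ and $\MAX$ with all six comparison operators (Theorem~\ref{thm:main}). The resulting program is strongly satisfiable, and its stable models are in one-to-one correspondence with the original answer sets. A disequality for $\SUM$ or $\AVG$ takes $O(\Delta^4\log n+\Delta^7)$ weight constraints. For bounded values, the quadratically many constraints of dynamic programming are thus replaced by $O(\log n)$ constraints of total size $O(n\log n)$. All other cases take $O(1)$ constraints of linear size.

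The difficulty is that a recursive aggregate must be evaluated on the atoms derived so far. Rules can only test this set monotonically, so they cannot simply compute its sum in binary. We show that conditional satisfaction is decided by one round of bound tightening followed by a few congruences. We then check the congruences by a binary search that is monotone.

We further show that the dependence on both parameters is necessary for \emph{modular} encodings, which replace a rule without looking at the rest of the program. The \emph{cost} of an encoding is its number of body constraints and head literals. The values $-1$ and $2$ already force cost $\Omega(\log n)$ (Theorem~\ref{thm:log}). For one-to-one encodings and large $\Delta$, polylogarithmically many atoms force cost $\Delta^{1-\varepsilon}$ (Theorem~\ref{thm:large}). Both bounds allow real weights, choice heads, negation and recursion among auxiliary atoms. It follows that the optimal worst-case cost of a one-to-one modular encoding is $\Theta(\log n)$ for each fixed $\Delta\ge 2$, and is $(\Delta\log n)^{\Theta(1)}$ for $2\le\Delta\le2^{n^\delta}$, where $\delta>0$ is a constant.

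Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:upper} presents the translation and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:compare} compares the results and methods with earlier work, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

All programs are finite and propositional. Logarithms written $\log$ are to base two.

\subsection{Weight Constraint Programs and Stable Models}

A \emph{literal} is an atom $p$ or its complement $\nnot p$. A \emph{weight constraint} $W$ has the form
\[
l\,[\ell_1=w_1,\dots,\ell_r=w_r]\,u ,
\]
with literals $\ell_i$ and real weights $w_i\ge0$. As usual, negative weights are removed beforehand by complementing the literal and shifting the bounds. A set of atoms $M$ satisfies $W$ if the literals true in $M$ have total weight between $l$ and $u$. Either bound may be absent. A constraint without an upper bound is a \emph{lower constraint}, and a literal $\ell$ stands for $1\,[\ell=1]$.

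A \emph{weight constraint program} consists of rules $W_0\leftarrow W_1,\dots,W_r$. It is \emph{normal} if all heads are atoms and all body elements are literals. It is \emph{strongly satisfiable} \cite{LY} if, whenever a set satisfies a body constraint $W$, deleting atoms that occur negated in $W$ cannot violate the upper bound of $W$. We only use the fact that this holds when all body constraints are lower constraints.

The \emph{reduct} $W^M$ drops the upper bound and the negative literals of $W$, and decreases $l$ by the weight of the negative literals true in $M$. The reduct $P^M$ contains $p\leftarrow W_1^M,\dots,W_r^M$ for each rule $W_0\leftarrow W_1,\dots,W_r$ of $P$ whose body upper bounds hold in $M$, and each $p\in M$ occurring unnegated in $W_0$. We write $\cl(Q,S)$ for the least superset of $S$ closed under a set $Q$ of such reduced rules. A set $M$ is a \emph{stable model} of $P$ if $M\models P$ and $M=\cl(P^M,\emptyset)$.

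\subsection{Aggregate Programs and Answer Sets}

A \emph{standard aggregate} $A$ has the form
\[
\mathit{aggr}[p_1=w_1,\dots,p_n=w_n]\ \mathtt{op}\ k .
\]
Here $\mathit{aggr}$ is one of $\SUM,\COUNT,\AVG,\MIN,\MAX$, and $\mathtt{op}$ is one of $<,\le,=,\neq,\ge,>$. The atoms $p_i$ are distinct and form $\Dom(A)$. The bound $k$ and the \emph{values} $w_i$ are integers, and values may repeat. A set $M$ satisfies $A$ if the comparison holds for the multiset of values of the atoms in $M\cap\Dom(A)$. Aggregates with $\AVG$, $\MIN$ or $\MAX$ are false when this multiset is empty. In asymptotic bounds we take $n\ge2$, and $\Delta\ge1$ is an integer with $|w_i|\le\Delta$ for all $i$.

An \emph{aggregate program} consists of rules $W_0\leftarrow A_1,\dots,A_r$, where $W_0$ is a weight constraint and each $A_i$ is a standard aggregate or a weight constraint. This covers both kinds of programs in \cite{LY}.

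For $S\subseteq M$, the set $S$ \emph{conditionally satisfies} $A$, written $S\models_M A$, if $I\models A$ for all $I$ with $S\subseteq I\subseteq M$. Let $K_P(S,M)$ be the set of atoms of $M$ that occur unnegated in the head of a rule of $P$ with $S\models_M A_i$ for all its body elements $A_i$. The operator $K_P(\cdot,M)$ is monotone on the subsets of $M$. The set $M$ is an \emph{answer set} of $P$ if $M\models P$ and $M$ is the least fixpoint of this operator.

\subsection{Encodings}

The following notions adapt Janhunen's modularity and faithfulness \cite{Janhunen} to a single rule.

\begin{definition}\label{def:enc}
Let $A$ be an aggregate, $h\notin\Dom(A)$ an atom, and $V=\Dom(A)\cup\{h\}$. A weight constraint program $E$ is a \emph{modular encoding} of $A$ if, for every normal program $C$ over $V$, the map $N\mapsto N\cap V$ sends the stable models of $E\cup C$ onto the answer sets of $\{h\leftarrow A\}\cup C$. Its \emph{multiplicity} is the largest number of stable models with the same image, over all $C$. It is \emph{faithful} if its multiplicity is one.
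\end{definition}

The \emph{cost} of a program is the number of weight constraints in its bodies plus the number of literals in its heads. Repetitions are counted, and a head without literals counts as one. When all heads are atoms, the cost is just the number of weight constraints. The \emph{size} of a program is its total number of literal occurrences.

\section{Representing All Standard Aggregates by Weight Constraints}\label{sec:upper}

This section first reduces the translation of a program to a task about one aggregate. We then carry out that task, beginning with the easy cases.

\subsection{Testing Conditional Satisfaction}

We distinguish the \emph{old} atoms of the given program from \emph{new} auxiliary atoms.

\begin{definition}
Let $A$ be an aggregate or a weight constraint. Let $T$ be a set of rules whose heads are new atoms, and whose bodies consist of lower constraints over literals on the atoms of $A$ and unnegated new atoms. Let $T[M]$ result from replacing each body constraint $W$ by $W^M$. We call $T$ a \emph{tester} for $A$, with the new atom $o_A$ as output, if for all sets $S\subseteq M$ of old atoms,
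\[
o_A\in\cl(T[M],S)\quad\text{iff}\quad S\models_M A .
\]
\end{definition}

Given $S\subseteq M$, call an old literal \emph{certain} if it is an atom of $S$, or is $\nnot p$ with $p\notin M$. In the computation of $\cl(T[M],S)$, a body constraint holds exactly when its certain literals and its derived new atoms together reach the bound.

\begin{lemma}\label{lem:replace}
Let $P$ be an aggregate program. For each body element $A$ other than a literal, choose a tester, with disjoint sets of new atoms. Let $\tau(P)$ consist of these testers and of the rules of $P$ with each such $A$ replaced by $o_A$. Then $\tau(P)$ is strongly satisfiable, and deleting the new atoms is a bijection from its stable models to the answer sets of $P$.
\end{lemma}

\begin{proof}
All body constraints of $\tau(P)$ are lower constraints, which gives the first claim. Let $T$ be the union of the testers and fix a set $M$ of old atoms. For $S\subseteq M$ put $S^*=\cl(T[M],S)$. This set grows with $S$, and its old part is $S$.

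Suppose $N$ has old part $M$. For a body constraint $W$ of $T$ we have $W^N=W^M$, and $N\models W$ iff $N\models W^M$. So $N\models T$ iff $N$ is closed under $T[M]$. If $N$ is stable, this gives $M^*\subseteq N$. Also $M^*$ is closed under $\tau(P)^N$, which gives $N\subseteq M^*$. Hence $N=M^*$ is the only possible stable model with old part $M$.

Now let $N=M^*$. Then $o_A\in N$ iff $M\models A$, so $N\models\tau(P)$ iff $M\models P$. Let $Q=\cl(\tau(P)^N,\emptyset)$ and let $S_0$ be its old part. Since $S_0^*\subseteq N$, every rule used to derive $S_0^*$ is present in the reduct, and so $S_0^*\subseteq Q$. The set $S_0^*$ is closed under the reduct, because an old atom that follows from it belongs to $Q$, hence to $S_0$. Thus $Q=S_0^*$.

By the definition of a tester, for $S\subseteq M$ the set $S^*$ is closed under $\tau(P)^N$ iff $K_P(S,M)\subseteq S$. Therefore $S_0$ is the least fixpoint of $K_P(\cdot,M)$, and $Q=N$ iff this fixpoint is $M$.
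\end{proof}

Normal rules are left unchanged by $\tau$. So a tester for $A$, together with $h\leftarrow o_A$, is a faithful modular encoding of $A$.

\subsection{When Constantly Many Constraints Suffice}

\begin{lemma}\label{lem:easy}
Every weight constraint on $n$ atoms, and every standard aggregate on $n$ atoms other than a disequality for $\SUM$ or $\AVG$, has a tester of cost $O(1)$ and size $O(n)$.
\end{lemma}

\begin{proof}
Let $x_i\in\{0,1\}$ be the truth value of $p_i$. An inequality $\sum_i c_ix_i\ge l$ becomes a lower constraint when we use $\nnot p_i$ for each negative $c_i$ and shift the bound. Each atom occurs at most once in this constraint. Its least weight over all $I$ between $S$ and $M$ is therefore the weight of its certain literals. Conditional satisfaction depends only on the models of $A$ and distributes over conjunction. Hence, if $A$ is equivalent to a conjunction of $O(1)$ linear inequalities, a single rule with head $o_A$ is a tester.

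This applies to weight constraints, after collecting the terms of each atom. It applies to $\SUM$ and $\COUNT$ with any operator but $\neq$, since strict comparisons of integers can be made weak. For the same operators, $\AVG\ \mathtt{op}\ k$ is the conjunction of $\sum_i x_i\ge1$ and $\sum_i(w_i-k)x_i\ \mathtt{op}\ 0$.

The aggregates $\MAX\ge k$, $\MAX\le k$ and $\MAX\neq k$ are the conjunctions of $\sum_i x_i\ge1$ with, respectively,
\[
\sum_{w_i\ge k}x_i\ge1,\qquad \sum_{w_i>k}x_i\le0,\qquad n\sum_{w_i>k}x_i\ge\sum_{w_i=k}x_i .
\]
The other operators for $\MAX$ reduce to the first two, and $\MIN$ reduces to $\MAX$ by changing signs.

Finally, the counts attained between $S$ and $M$ form an interval of integers. So, as observed in \cite{LY}, $\COUNT\neq k$ is tested by two rules, one for $<$ and one for $>$.
\end{proof}

If $|k|>\Delta$, then $\AVG\neq k$ is equivalent to $\COUNT\ge1$. Otherwise it is equivalent to
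\[
\SUM[p_1=w_1-k,\dots,p_n=w_n-k]\neq0,
\]
whose values have magnitude at most $2\Delta$. It remains to treat $\SUM\neq k$.

\subsection{Bounds and Congruences}

Let $A$ be a $\SUM$ disequality. Discard the atoms of value zero. Replace each atom $p$ of negative value $w$ by the literal $\nnot p$ of value $|w|$, and add $|w|$ to $k$. For $1\le v\le\Delta$, let $L_v$ be the set of literals that now have value $v$.

Fix $S\subseteq M$. Let $\lambda_v$ be the number of certain literals in $L_v$. Let $\eta_v$ be $|L_v|$ minus the number of literals in $L_v$ whose complement is certain. As $I$ ranges between $S$ and $M$, the numbers of true literals in the classes $L_v$ range independently over the integer intervals $[\lambda_v,\eta_v]$. Thus $S\models_M A$ iff the system
\begin{equation}\label{eq:box}
\sum_{v=1}^{\Delta}v\,x_v=k,\qquad \lambda_v\le x_v\le\eta_v\quad(1\le v\le\Delta)
\end{equation}
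has no integer solution.

\begin{definition}
An integer $a$ is
\begin{align*}
\text{\emph{$v$-low}}\quad&\text{if}\quad a<\lambda_v\ \text{ or }\ va+\textstyle\sum_{u\neq v}u\eta_u<k,\\
\text{\emph{$v$-high}}\quad&\text{if}\quad a>\eta_v\ \text{ or }\ va+\textstyle\sum_{u\neq v}u\lambda_u>k,
\end{align*}
and \emph{$v$-admissible} if it is neither. A vector $x$ is \emph{admissible} if each $x_v$ is $v$-admissible.
\end{definition}

The $v$-low integers are closed downward and the $v$-high integers upward. The next lemma replaces the equation in (\ref{eq:box}) by congruences whose moduli do not depend on $n$. Put
\[
\mathcal D=\{1,\dots,\Delta\}\cup\{\Delta^3+1\}.
\]

\begin{lemma}\label{lem:cong}
System (\ref{eq:box}) has an integer solution iff for every $d\in\mathcal D$ there is an admissible vector $x$ with $\sum_v vx_v\equiv k\pmod d$.
\end{lemma}

\begin{proof}
($\Rightarrow$) A solution is admissible and satisfies every congruence.

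\smallskip\noindent
($\Leftarrow$) Put $\Lo=\sum_v v\lambda_v$ and $\Hi=\sum_v v\eta_v$. Since an admissible vector exists, $\Lo\le k\le\Hi$. Let $x$ be the vector given for $d=\Delta^3+1$. It is a solution as soon as $|\sum_v vx_v-k|\le\Delta^3$. This holds in each of the following cases.
\begin{itemize}
\item $k-\Lo\le\Delta^2$. Admissibility gives $0\le v(x_v-\lambda_v)\le k-\Lo$ for every $v$. So both $\sum_v vx_v$ and $k$ lie in $[\Lo,\Lo+\Delta^3]$.
\item $\Hi-k\le\Delta^2$. Symmetrically, both numbers lie in $[\Hi-\Delta^3,\Hi]$.
\item $\eta_v-\lambda_v<\Delta$ for all $v$. Both numbers lie in $[\Lo,\Hi]$, and $\Hi-\Lo\le\Delta^3$.
\end{itemize}

In the remaining case, $t=k-\Lo>\Delta^2$ and $\Hi-k>\Delta^2$, and some $d\le\Delta$ has $c=\eta_d-\lambda_d\ge\Delta$. Let $F$ be the multiset with $\eta_v-\lambda_v$ copies of each $v\neq d$. It suffices to obtain $t$ as the sum of a part of $F$ and at most $c$ copies of $d$.

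By the congruence modulo $d$, some part of $F$ has sum congruent to $t$. Let $Z$ be a smallest such part. Among any $d$ integers, some nonempty subcollection has sum divisible by $d$, as one sees by comparing prefix sums. Hence $|Z|<d$, and the sum of $Z$ is less than $\Delta^2<t$. For the same reason, $F\setminus Z$ splits into bundles of at most $d$ elements, each with sum divisible by $d$, and a remainder of fewer than $d$ elements.

Starting from $Z$, add bundles one at a time until none is left or the next one would take the sum above $t$. The remaining gap to $t$ is a nonnegative multiple of $d$. If a bundle did not fit, the gap is less than $d\Delta\le dc$. If all bundles were used, the sum reached is at least $\Hi-\Lo-dc-\Delta^2\ge t-dc$. In both cases, at most $c$ copies of $d$ fill the gap.
\end{proof}

\begin{example}
The equation $2x_2+3x_3=5s-1$ has no solution with $0\le x_2,x_3\le s$. For large $s$ it has solutions in this box modulo every $d\in\mathcal D$, so the box alone would not do in Lemma~\ref{lem:cong}. However, the only admissible choice is $x_2=x_3=s$, and it fails modulo $2$.
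\end{example}

\subsection{A Monotone Binary Search}

We next detect that a residue class contains no admissible integer. Listing the members of the class would take a number of constraints linear in $n$.

\begin{lemma}\label{lem:search}
Let $1\le v\le\Delta$ and $0\le r<d$. There are rules of the form allowed in a tester, of cost $O(\log n)$ and size $O(n\log n)$, with the following property. For all $S\subseteq M$, they derive a new atom $e_{v,d,r}$ iff no $v$-admissible integer is congruent to $r$ modulo $d$.
\end{lemma}

\begin{proof}
Let $b=\lceil\log(n+2)\rceil$ and $a(j)=r+(j-1)d$. Then $a(0)<0$ and $a(2^b)>n$. So every $v$-admissible member of the residue class is $a(j)$ for some $0<j<2^b$.

Introduce new atoms $y_i,z_i$ for $0\le i<b$. In arithmetic expressions, each stands for $1$ if it is derived and $0$ otherwise. We keep two versions of the search position,
\[
j_i=2^i+\sum_{i'>i}2^{i'}(1-z_{i'}),\qquad j'_i=2^i+\sum_{i'>i}2^{i'}y_{i'} ,
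\]
and use the rules
\begin{align*}
y_i&\leftarrow \lambda_v-a(j_i)\ge1, &
y_i&\leftarrow k-\textstyle\sum_{u\ne v}u\eta_u-v\,a(j_i)\ge1,\\
z_i&\leftarrow a(j'_i)-\eta_v\ge1, &
z_i&\leftarrow v\,a(j'_i)+\textstyle\sum_{u\ne v}u\lambda_u-k\ge1
\end{align*}
for $0\le i<b$, together with
\[
e_{v,d,r}\leftarrow 1\,[y_0=1,z_0=1],\ \dots,\ 1\,[y_{b-1}=1,z_{b-1}=1].
\]

Each inequality above is a lower constraint. Indeed, up to additive constants, $\lambda_u$ counts the certain literals of $L_u$, and $-\eta_u$ counts the certain complements. Likewise $-a(j_i)$ and $a(j'_i)$ are, up to constants, nonnegative combinations of the atoms $z_{i'}$ and $y_{i'}$, respectively. There are $O(b)$ constraints, each with $O(n)$ literals.

Level $i$ depends only on the levels above it. So in the closure, $y_i$ is derived iff $a(j_i)$ is $v$-low, and $z_i$ is derived iff $a(j'_i)$ is $v$-high.

\smallskip\noindent
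($\Leftarrow$) Suppose that no $a(j)$ is $v$-admissible. We show by downward induction that $y_i+z_i\ge1$. If this holds above level $i$, then $j_i\le j'_i$. If $a(j_i)$ is $v$-low, then $y_i$ is derived. Otherwise $a(j_i)$ is $v$-high, hence so is $a(j'_i)$, and $z_i$ is derived. Therefore $e_{v,d,r}$ is derived.

\smallskip\noindent
($\Rightarrow$) Suppose that $y_i+z_i\ge1$ for all $i$, although $a(j^*)$ is $v$-admissible. We show by downward induction on $i$ that
\[
y_{i'}+z_{i'}=1\ \text{ for all } i'>i,\qquad\text{and}\qquad |j^*-j_i|<2^i .
\]
This is true for $i=b-1$. Assume it for $i$, so that $j_i=j'_i$. If $j_i\le j^*$, then $a(j_i)$ is not $v$-high and $z_i=0$. If $j_i\ge j^*$, then $a(j_i)$ is not $v$-low and $y_i=0$. Hence $j_i\neq j^*$ and $y_i+z_i=1$. For $i>0$, the next position $j_{i-1}$ is $j_i+2^{i-1}$ if $j_i<j^*$, and $j_i-2^{i-1}$ otherwise. So the claim passes to $i-1$. At $i=0$ we obtain both $|j^*-j_0|<1$ and $j_0\ne j^*$, a contradiction.
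\end{proof}

\subsection{The Translation}

\begin{theorem}\label{thm:main}
Every aggregate program $P$ has a translation $\tau(P)$ into a strongly satisfiable weight constraint program such that deleting the new atoms is a bijection from the stable models of $\tau(P)$ to the answer sets of $P$. Each body element other than a literal is replaced by a new atom, defined by rules that depend only on that element. For an element on $n$ atoms these rules satisfy the following bounds.
\begin{itemize}
\item[(i)] For a $\SUM$ or $\AVG$ disequality with integer values of magnitude at most $\Delta$, the cost is $O(\Delta^4\log n+\Delta^7)$ and the size is $O(\Delta^4n\log n+\Delta^7)$. Alternatively, both can be made $O(n^2\Delta)$.
\item[(ii)] For every other standard aggregate and every weight constraint, the cost is $O(1)$ and the size is $O(n)$.
\end{itemize}
In particular, every standard aggregate has a faithful modular encoding within these bounds.
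\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:replace} and~\ref{lem:easy} and the reduction of $\AVG$ to $\SUM$, we only need testers for a $\SUM$ disequality $A$.

Take the rules of Lemma~\ref{lem:search} for all $v\le\Delta$, $d\in\mathcal D$ and $0\le r<d$, each time with fresh atoms $y_i,z_i$. Since $\sum_{d\in\mathcal D}d=O(\Delta^3)$, there are $O(\Delta^4)$ such triples. For each $d\in\mathcal D$ add the following rules, where the last subscript is read modulo $d$:
\begin{align*}
f_{0,d,r}&\leftarrow &&(0<r<d),\\
f_{v,d,r}&\leftarrow \bigwedge_{\rho=0}^{d-1}1\,[e_{v,d,\rho}=1,\ f_{v-1,d,r-v\rho}=1] &&(1\le v\le\Delta,\ 0\le r<d),\\
o_A&\leftarrow f_{\Delta,d,k}.
\end{align*}
By induction on $v$, the atom $f_{v,d,r}$ is derived iff no admissible choice of $x_1,\dots,x_v$ has $\sum_{u\le v}ux_u\equiv r\pmod d$. By Lemma~\ref{lem:cong}, $o_A$ is derived iff (\ref{eq:box}) has no integer solution, that is, iff $S\models_M A$. The added rules have cost and size $O(\Delta\sum_{d\in\mathcal D}d^2)=O(\Delta^7)$. This proves the first pair of bounds.

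The alternative is Bellman's recurrence \cite{Bellman}, applied to the original values and bound. Use atoms $g_{i,s}$ for $0\le i\le n$ and $|s-k|\le(n-i)\Delta$. Take $g_{0,s}$ as a fact for $s\ne0$, and for $i\ge1$ take
\[
g_{i,s}\leftarrow 1\,[p_i=1,\ g_{i-1,s}=1],\ \ 1\,[\nnot p_i=1,\ g_{i-1,s-w_i}=1].
\]
By induction, $g_{i,s}$ is derived iff no $I$ between $S$ and $M$ gives the first $i$ atoms the sum $s$. So $g_{n,k}$ serves as the output.
\end{proof}

\section{Lower Bounds for Modular Encodings}\label{sec:lower}

We now show that neither the logarithm nor a polynomial dependence on $\Delta$ can be removed from Theorem~\ref{thm:main}(i). The encodings considered here are arbitrary weight constraint programs satisfying Definition~\ref{def:enc}. They need not come from testers or be strongly satisfiable.

\subsection{When Values Are Small}

Conditional satisfaction of a single disequality can express parity. We combine this with a classical fact on slicing the cube, which goes back to O'Neil \cite{ONeil}.

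\begin{lemma}\label{lem:slice}
Suppose a family of linear inequalities on $\{0,1\}^m$ is such that any two points differing in one coordinate disagree on some inequality. Then the family has at least $\sqrt m$ members.
\end{lemma}

\begin{proof}
View an inequality as a function $f:\{-1,1\}^m\to\{-1,1\}$. It is monotone or antimonotone in each coordinate. So the fraction of edges in direction $i$ on which it changes is $|\mathbb E[f(x)x_i]|$. The squares of these $m$ numbers sum to at most $1$ by Bessel's inequality, so their average is at most $1/\sqrt m$. Thus one inequality separates at most a $1/\sqrt m$ fraction of the edges.
\end{proof}

\begin{theorem}\label{thm:log}
Let $n=2J$. Every modular encoding, of any multiplicity, of
\[
A=\SUM[a_1=-1,\dots,a_J=-1,\ b_1=2,\dots,b_J=2]\neq0
\]
has cost at least $(\frac14-o(1))\log n$. The same holds with $\AVG$ in place of $\SUM$.
\end{theorem}

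\begin{proof}
The two aggregates have the same models, so we treat $\SUM$. Let $B=\{b_1,\dots,b_J\}$. For $T\subseteq\{a_1,\dots,a_J\}$, let $C_T$ consist of the atoms of $T$ as facts and the rules $b\leftarrow h$ for $b\in B$.

The only possible answer set of $\{h\leftarrow A\}\cup C_T$ containing $h$ is $M=T\cup B\cup\{h\}$, and it is an answer set iff $T\models_M A$. The sums between $T$ and $M$ are $-|T|+2i$ for $0\le i\le J$. Hence, for a modular encoding $E$,
\begin{equation}\label{eq:parity}
E\cup C_T\text{ has a stable model containing }h\quad\text{iff}\quad |T|\text{ is odd}.
\end{equation}

Let $E$ have cost $c$. We may assume $c<J$. Let $H$ be the set of atoms in the heads of $E$, so $|H|\le c$. Restrict $T$ to the subsets of $\{a_1,\dots,a_J\}\setminus H$. A stable model as in (\ref{eq:parity}) has the form $N=T\cup B\cup Y$ with $Y\subseteq H$. Compute the closure of the reduct starting from $T$, applying all rules in parallel. Every stage has the form $T\cup B'\cup Y'$ with $B'\in\{\emptyset,B\}$ and $Y'\subseteq H$.

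For each weight constraint $W$ of $E$ and all $Y,Y',B'$, consider the conditions that $N$ satisfies the lower bound of $W$, that $N$ satisfies its upper bound, and that $T\cup B'\cup Y'\models W^N$. Each is a linear inequality in the indicator vector of $T$. There are at most $c(2\cdot2^c+2\cdot4^c)\le4c\,4^c$ of them.

For every $Y$, their truth values determine whether $N$ is a model, which rules of $E$ enter the reduct with which heads, and the sets $B'\cup Y'$ at all stages. So they determine the left side of (\ref{eq:parity}). Sets $T$ that differ in one atom must therefore disagree on some inequality. Lemma~\ref{lem:slice} gives $4c\,4^c\ge\sqrt{J-c}$, and the bound follows.
\end{proof}

\subsection{When Values Are Large}

The proof for large values has three steps. We extract a monotone network from an encoding, prove a lower bound for networks that recognize cliques, and express cliques by a sum.

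\begin{definition}
A \emph{threshold network} on a finite set $D$ of inputs has a finite set $G$ of nodes, disjoint from $D$, and an output $o\in G$. Each node $g$ has a real threshold $\theta_g$ and nonnegative weights $\omega_g$ on $D\cup G$, extended to sets by summation. A set $Z\subseteq D\cup G$ is \emph{sustained} if $\omega_g(Z)>\theta_g$ for every node $g\in Z$. The network \emph{accepts} $F\subseteq D$ if some sustained $Z$ has $o\in Z$ and $Z\cap D\subseteq F$.
\end{definition}

Networks may have cycles and unbounded fan-in. Sustained sets will play the part of unfounded sets.

\begin{lemma}\label{lem:network}
Let $A$ be an aggregate with domain $D$ such that $D\models A$. Suppose $A$ has a modular encoding $E$ of cost $c$ and multiplicity $\mu$. Then some threshold network with at most $3\mu c$ nodes accepts exactly those $F\subseteq D$ that have a subset $F'$ with $D\setminus F'\not\models A$.
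\end{lemma}

\begin{proof}
Let $V=D\cup\{h\}$. For $S\subseteq D$, let $C_S$ consist of the atoms of $S$ as facts and the rules $p\leftarrow h$ for all $p\in D$. Then $V$ is an answer set of $\{h\leftarrow A\}\cup C_S$ iff $S\models_V A$. Let $\mathcal N$ be the set of stable models of $E\cup C_D$ that contain $V$, so $1\le|\mathcal N|\le\mu$. We claim that
\begin{equation}\label{eq:fixed}
S\models_V A\quad\text{iff}\quad h\in\cl(E^N,S)\text{ for some }N\in\mathcal N .
\end{equation}
If $S\models_V A$, then $E\cup C_S$ has a stable model $N\supseteq V$. Adding facts from $N$ preserves stability, so $N\in\mathcal N$. If $\cl(E^N,S)$ did not contain $h$, it would be closed under $(E\cup C_S)^N$ and hence contain $N$, which is absurd. Conversely, let $h\in\cl(E^N,S)$ with $N\in\mathcal N$. The closure of $(E\cup C_S)^N$ contains $h$, hence $D$. It therefore equals the closure of $(E\cup C_D)^N$, which is $N$. So $N$ is stable for $E\cup C_S$, and $S\models_V A$.

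Fix $N\in\mathcal N$. Create a node for each body constraint of $E$, each rule of $E$, and each atom in a head of $E$. These are at most $2c$ nodes, and $h$ has one. Switch on the inputs in $S$, and repeatedly switch on nodes as follows.
\begin{itemize}
\item The node of an atom $p$ goes on if $p\in S$, or if the node of a rule that contributes the head $p$ to $E^N$ is on.
\item The node of a rule goes on if the nodes of all its body constraints are on.
\item The node of $W$ goes on if $W^N$ holds. Here an atom with a node is read from that node, and any other atom is true iff it is in $S$.
\end{itemize}
The node of $h$ goes on iff $h\in\cl(E^N,S)$. Each condition says that the elements already on have $\omega_g$-weight at least some $l_g$, with nonnegative weights $\omega_g$ independent of $S$. Put $\theta_g=\omega_g(D\cup G)-l_g$. Then a set is closed under the conditions iff its complement is sustained. With the node of $h$ as output, the network accepts $D\setminus S$ iff $h\notin\cl(E^N,S)$.

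Take disjoint copies of the nodes for all $N\in\mathcal N$. Add an output with weight $1$ on each old output and threshold $|\mathcal N|-1$. This network accepts a set iff all the copies do. By (\ref{eq:fixed}), it accepts $F$ iff $D\setminus F\not\models_V A$. It has at most $2\mu c+1\le3\mu c$ nodes.
\end{proof}

Consider $\kappa$ disjoint \emph{parts} of $q$ vertices each. An \emph{item} is a single vertex, or an \emph{edge}, that is, a pair of vertices from different parts. A \emph{transversal} $x$ has one vertex in each part, and $F_x$ is the set of items contained in $x$. A \emph{colouring} $\chi$ gives each vertex one of $\kappa-1$ colours. A set of vertices is \emph{rainbow} if its colours are distinct, and $F_\chi$ is the set of rainbow items. By the pigeonhole principle, no $F_\chi$ contains any $F_x$.

We use Janson's inequality in the following form \cite[Theorem~2.14]{JLR}. Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set, whose elements are selected independently with probability $p>0$. The probability that no member of $\mathcal F$ is entirely selected is at most $\exp(-1/(2\Lambda))$, where
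\[
\Lambda=\sum_{\substack{(U,U')\in\mathcal F^2\\ U\cap U'\neq\emptyset}}p^{|U\cup U'|}\ \Big/\ \Big(\sum_{U\in\mathcal F}p^{|U|}\Big)^2 .
\]

\begin{lemma}\label{lem:clique}
Let $q\ge\kappa\ge3$ and $R=100\kappa^5\ln q$, and assume $q\ge2R$. A threshold network on the items that accepts every $F_x$ and no $F_\chi$ has at least $\frac12(q/R)^\kappa$ nodes.
\end{lemma}

\begin{proof}
Suppose it has $s<\frac12(q/R)^\kappa$ nodes. For each transversal $x$, fix a sustained set $Z_x$ that contains $o$ and whose items lie in $F_x$. We will find a colouring $\chi$ such that $F_\chi$ is accepted.

\smallskip\noindent\emph{Kernels.}
A set $\alpha$ of fewer than $\kappa$ vertices is a \emph{kernel} of a family $\mathcal X$ of transversals if there is a nonempty subfamily $\mathcal Y\subseteq\mathcal X$, called a \emph{witness}, with two properties. Every member of $\mathcal Y$ contains $\alpha$, and every vertex set $T$ disjoint from $\alpha$ lies in at most $R^{-|T|}|\mathcal Y|$ members of $\mathcal Y$.

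Every family with more than $R^\kappa$ members has a kernel. To see this, take a maximal $\alpha$ that lies in at least $R^{-|\alpha|}|\mathcal X|$ members. It is not a whole transversal, since $R^{-\kappa}|\mathcal X|>1$. By maximality, the members containing $\alpha$ form a witness.

\smallskip\noindent\emph{Discarding transversals.}
Start with the family $\mathcal X$ of all transversals, and write $\mathcal X_g=\{x\in\mathcal X: g\in Z_x\}$. As long as some node $g$ has an $x\in\mathcal X_g$ that contains no kernel of $\mathcal X_g$, delete $x$ from $\mathcal X$ and charge it to $g$.

The family charged to $g$ has no kernel. Otherwise, just before the first member of a witness was deleted, the whole witness lay in $\mathcal X_g$, and so that member contained a kernel of $\mathcal X_g$. Hence at most $sR^\kappa<q^\kappa/2$ transversals are deleted. From now on $\mathcal X$ is the final family. A nonempty $T$ lies in at most a fraction $2q^{-|T|}\le R^{-|T|}$ of it. So $\emptyset$ is a kernel of $\mathcal X_o=\mathcal X$.

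For $x\in\mathcal X$ and $i\in Z_x$, choose a proper subset $\alpha(i,x)$ of $x$. It is a kernel of $\mathcal X_i$ if $i$ is a node, and the vertex set of $i$ if $i$ is an item. For $1\le j\le\kappa$ let
\[
Z_{x,j}=\{i\in Z_x:\alpha(i,x)\text{ has no vertex in part }j\},\qquad\text{so that}\qquad Z_x=\bigcup_j Z_{x,j}.
\]
For a colouring $\chi$, let $U_\chi$ consist of $F_\chi$ and all nodes $g$ such that $\mathcal X_g$ has a rainbow kernel. Then $o\in U_\chi$. Call $x\in\mathcal X$ \emph{$j$-good} if it is rainbow after its vertex in part $j$ is removed. In that case $Z_{x,j}\subseteq U_\chi$. It remains to choose $\chi$ so that $U_\chi$ is sustained.

\smallskip\noindent\emph{Choosing the colouring.}
For each node $g$ and each kernel $\alpha$ of $\mathcal X_g$, fix a witness $\mathcal Y$. Let $H$ be the set of nodes and items that lie in $Z_x$ for at least a quarter of the $x\in\mathcal Y$, and put $\gamma=\theta_g-\omega_g(H)$. A \emph{trial} for $(g,\alpha)$ is a pair $(j,\mathcal T)$ such that $|\mathcal T|\ge|\mathcal Y|/(4\kappa)$ and $\mathcal T$ has one of the forms
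\begin{itemize}
\item[(a)] $\{x\in\mathcal Y: i\in Z_{x,j}\}$, for a node or item $i$;
\item[(b)] $\{x\in\mathcal Y:\omega_g(Z_{x,j}\setminus B)>\gamma/(2\kappa)\}$, where $B$ is the union of $H$ and fewer than $2\kappa$ sets $Z_{x',j'}$.
\end{itemize}
A colouring \emph{fails} the trial if $\alpha$ is rainbow but no member of $\mathcal T$ is $j$-good.

There are at most $q^\kappa$ choices of $g$, at most $(q+1)^\kappa\le q^{2\kappa}$ of $\alpha$, and at most $q$ of $j$. There are at most $s+\kappa^2q^2+(\kappa q^\kappa+1)^{2\kappa}\le q^{4\kappa^2+1}$ choices of $i$ or $B$. So there are at most $q^{6\kappa^2}$ trials in all.

Fix a trial, choose $\chi$ uniformly at random, and condition on a rainbow colouring of $\alpha$. Prescribe a colour for each part that $\alpha$ does not meet, so that, together with the colours on $\alpha$, the $\kappa-1$ parts other than $j$ have distinct colours. Select a vertex of such a part if it receives the prescribed colour. The selections are independent, with probability $p=1/(\kappa-1)$. If $x\setminus\alpha$ is entirely selected, then $x$ is $j$-good.

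Apply Janson's inequality to $\mathcal F=\{x\setminus\alpha:x\in\mathcal T\}$. Its members have equal size. So $\Lambda$ is the average, over all pairs $(U,U')$, of $p^{-|U\cap U'|}$ for intersecting pairs and $0$ for the others. A nonempty $T$ lies in at most a fraction $4\kappa R^{-|T|}\le(4\kappa/R)^{|T|}$ of $\mathcal F$. Fixing $U$ and summing over the possible intersections $T\subseteq U$, we get
\[
\Lambda\le(1+4\kappa^2/R)^\kappa-1\le8\kappa^3/R .
\]
The trial therefore fails with probability at most $\exp(-R/(16\kappa^3))<q^{-6\kappa^2}$. Hence some $\chi$ fails no trial. Fix it.

\smallskip\noindent\emph{The set $U_\chi$ is sustained.}
Let $g\in U_\chi$ be a node and $\alpha$ a rainbow kernel of $\mathcal X_g$, with $\mathcal Y,H,\gamma$ as above. Each $i\in H$ gives a trial of form (a) for some $j$. So $H\subseteq U_\chi$.

Start with $B=H$, and enlarge $B$ as follows while $\omega_g(B)\le\theta_g$. In that situation $0\le\omega_g(B\setminus H)\le\gamma$. By the definition of $H$, the average of $\omega_g(Z_x\cap(B\setminus H))$ over $x\in\mathcal Y$ is at most $\gamma/4$. So this weight is at most $\gamma/2$ for at least half of the $x\in\mathcal Y$. Since $g\in Z_x$ and $Z_x$ is sustained, these $x$ satisfy
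\[
\omega_g(Z_x\setminus B)>\theta_g-\omega_g(H)-\gamma/2=\gamma/2 .
\]
Hence, for some $j$, at least $|\mathcal Y|/(2\kappa)$ of them have $\omega_g(Z_{x,j}\setminus B)>\gamma/(2\kappa)$. During the first $2\kappa$ steps this gives a trial of form (b). Take a $j$-good member $x$ of that trial and add $Z_{x,j}$ to $B$. The set $B$ stays inside $U_\chi$ and gains weight more than $\gamma/(2\kappa)$. After at most $2\kappa$ steps, $\omega_g(B)>\omega_g(H)+\gamma=\theta_g$.

Thus $U_\chi$ is sustained and $F_\chi$ is accepted, a contradiction.
\end{proof}

The next lemma adapts the reduction of Abboud, Lewi and Williams \cite{ALW}. We dispense with their coordinate for each pair of parts, which would make the numbers too large when $\kappa$ is a power of $q$.

\begin{lemma}\label{lem:numbers}
Let $m,\kappa\ge3$ and $q=\kappa^{m^2}$. There are a positive integer $t$ and positive integer values for the items, each less than $2(m\kappa^{m^2+5m+8})^\kappa$, such that the sets of items with sum $t$ are exactly the sets $F_x$.
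\end{lemma}

\begin{proof}
Let $Q=\kappa^m$ and identify each part with $\{0,\dots,Q-1\}^m$. Put $\varphi(a)=(a_1,\dots,a_m,\|a\|^2)$, with the Euclidean norm, and $\psi=(Q,\dots,Q,mQ^2)$.

We first give each item a vector with one block of $m+3$ entries for each part. A vertex $a$ has $(1,0,(\kappa-1)(\psi-\varphi(a)))$ in the block of its part. An edge has $(0,1,\varphi(a))$ in the block of each of its endpoints $a$. All other entries are zero. The target vector has $(1,\kappa-1,(\kappa-1)\psi)$ in every block. The vectors of each $F_x$ add up to the target.

Conversely, suppose a set of items adds up to the target. In each part it has exactly one vertex $a$ and exactly $\kappa-1$ edge endpoints $a^1,\dots,a^{\kappa-1}$, and $\sum_i\varphi(a^i)=(\kappa-1)\varphi(a)$. Therefore
\[
\sum_i\|a^i-a\|^2=\sum_i\|a^i\|^2-2\,a\cdot\sum_i a^i+(\kappa-1)\|a\|^2=0 .
\]
So all the edges lie within the transversal $x$ formed by the chosen vertices. Every vertex of $x$ meets $\kappa-1$ distinct edges, and hence the set is $F_x$.

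Now read vectors as numbers in a mixed radix, where the radix of an entry is $\kappa^2$ times its target. The product $\Pi$ of the radices satisfies
\[
\Pi\le\big(\kappa^{2(m+3)}\kappa^{m+2}\,mQ^{m+2}\big)^\kappa=(m\kappa^{m^2+5m+8})^\kappa .
\]
Let $K=\kappa(\kappa+1)/2=|F_x|$, and note that $K<\kappa^2$. The value of an item is $\Pi$ plus the number of its vector, and $t$ is $K\Pi$ plus the number of the target. All values are below $2\Pi$, and each $F_x$ has sum $t$. A set with sum $t<(K+1)\Pi$ has at most $K$ items. Every entry of an item lies between zero and its target, so adding these items produces no carry. Their vectors thus add up to the target.
\end{proof}

\begin{theorem}\label{thm:large}
For every $\varepsilon>0$ there are $C$ and $\Delta_0$ with the following property. For every $\Delta\ge\Delta_0$ there is an aggregate $\SUM[\dots]\neq0$, with at most $(\log\Delta)^C$ atoms and integer values of magnitude at most $\Delta$, all of whose modular encodings satisfy
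\[
\text{cost}\times\text{multiplicity}\ \ge\ \Delta^{1-\varepsilon}.
\]
In particular, its faithful modular encodings have cost at least $\Delta^{1-\varepsilon}$. The same holds for $\AVG$.
\end{theorem}

\begin{proof}
Choose $m\ge3$ such that $\beta=m^2+5m+9$ satisfies $(m^2-6)/\beta>1-\varepsilon$. Let $\kappa$ be the largest integer with $\kappa^{\beta\kappa}\le\Delta$. As $\Delta$ grows, $\kappa^{\beta\kappa}=\Delta^{1-o(1)}$. Put $q=\kappa^{m^2}$.

Take one atom for each item, with the value from Lemma~\ref{lem:numbers}. Add an atom $p_0$ whose value makes the total of all values equal to $t$. Let $A$ state that the sum is not $0$, and let $D=\Dom(A)$. There are at most $\kappa^2q^2\le(\log\Delta)^{2m^2+2}$ atoms. For large $\kappa$, all magnitudes are at most
\[
2\kappa^2q^2(m\kappa^{m^2+5m+8})^\kappa\le\kappa^{\beta\kappa}\le\Delta .
\]

We have $D\models A$, and $D\setminus F'\not\models A$ iff $F'$ has sum $t$. Apply Lemma~\ref{lem:network} to an encoding of cost $c$ and multiplicity $\mu$, and delete the input $p_0$. By Lemma~\ref{lem:numbers}, the resulting network accepts every $F_x$ and no $F_\chi$. For large $\kappa$ we have $2R=200m^2\kappa^5\ln\kappa\le\kappa^6\le q$. Lemma~\ref{lem:clique} then gives $3\mu c\ge\frac12(2\kappa^{m^2-6})^\kappa$. Hence $\mu c\ge\kappa^{(m^2-6)\kappa}\ge\Delta^{1-\varepsilon}$ for large $\Delta$. Replacing $\SUM$ by $\AVG$ does not change the models of $A$.
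\end{proof}

For these aggregates, the bound $O(n^2\Delta)$ of Theorem~\ref{thm:main} is $\Delta^{1+o(1)}$. So the exponent in Theorem~\ref{thm:large} cannot be raised above one.

\begin{corollary}
Let $c(n,\Delta)$ be the least cost within which every standard aggregate with at most $n$ atoms and values of magnitude at most $\Delta$ has a faithful modular encoding.
\begin{itemize}
\item[(i)] For every fixed $\Delta\ge2$, $c(n,\Delta)=\Theta(\log n)$.
\item[(ii)] There is $\delta>0$ such that $c(n,\Delta)=(\Delta\log n)^{\Theta(1)}$, uniformly for large $n$ and $2\le\Delta\le2^{n^\delta}$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. Theorem~\ref{thm:log} gives $c(n,\Delta)=\Omega(\log n)$ for all $\Delta\ge2$, which proves (i). For (ii), apply Theorem~\ref{thm:large} with $\varepsilon=1/2$ and put $\delta=1/C$. In the stated range it gives $c(n,\Delta)=\Omega(\sqrt\Delta)$. Together the two bounds give $c(n,\Delta)^3=\Omega(\Delta\log n)$.
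\end{proof}

\section{Comparison to Earlier Work}\label{sec:compare}

\subsection{Translations of Aggregates}

For weight constraints, and for $\SUM$, $\COUNT$ and $\AVG$, Lemma~\ref{lem:easy} is essentially the construction of Liu and You \cite{LY}. For $\MIN$ and $\MAX$ we instead reduce to sums over the original atoms, as Alviano, Faber and Gebser \cite{AFG15} do for their semantics. This choice matters under recursion. The program
\[
p(1)\leftarrow{},\qquad p(2)\leftarrow\MIN[p(1)=1,\,p(2)=2]\ge0
\]
has the answer set $\{p(1),p(2)\}$. The encoding of $\MIN$ in \cite{LY} puts into the second body an equality in which $p(2)$ has weight $2$. With respect to a model containing $p(2)$, this equality cannot be conditionally satisfied before $p(2)$ is derived, so the answer set is lost. Theorem~\ref{thm:main} repairs this case. Its main new content is the first pair of bounds in part (i).

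Admissibility is one round of bounds propagation for a linear equation (see \cite{CHLS}). That targets far from both extremes are governed by small moduli is familiar from the Frobenius problem and from dense subset sum \cite{GM,BW}. Using the rest of a sum to obtain a bound in the opposite direction is related to Berkowitz's treatment of slice functions \cite{Berkowitz}. Lemmas~\ref{lem:cong} and~\ref{lem:search} combine these ideas into an exact monotone test with few constraints.

\subsection{Circuit Lower Bounds}

Slicing arguments for parity are standard in the study of threshold circuits \cite{PS}. Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW} used monotone circuits to bound the size of CNF decompositions of constraint propagators. Lemma~\ref{lem:network} is an analogue of their reduction for stable models.

Lemma~\ref{lem:clique} follows the approximation method for cliques and colourings \cite{Razborov,AB}. Its kernels and its use of Janson's inequality come from the theory of robust sunflowers \cite{Rossman}. Strong bounds for acyclic circuits of bounded fan-in are known, some also for real-valued gates \cite{Pudlak,LMMPZ,RFJNP,BM}. One can reach such circuits from a network by simulating the thresholds \cite{BeimelWeinreb} and unrolling the cycles, but this loses a polynomial. The last step of our proof treats a threshold directly, which is what yields the exponent one in a bound on cost.

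The squared norm in Lemma~\ref{lem:numbers} is Behrend's device \cite{Behrend}. An algorithmic counterpart of Theorem~\ref{thm:large}, conditional on the Strong Exponential Time Hypothesis, is proved in \cite{ABHS}.

\section{Conclusion}\label{sec:concl}

All standard aggregates over the integers, including recursive disequalities, can be represented faithfully by strongly satisfiable weight constraint programs. For bounded values, logarithmically many constraints of near-linear total size suffice, and the order of this number is optimal among modular encodings. For large values, faithful modular encodings cannot in general improve on the exponent of $\Delta$ in dynamic programming.

Several questions remain. We have not optimized the exponents $4$ and $7$, and we have not implemented the translation. We do not know whether faithful modular encodings of linear size exist for every fixed $\Delta$. Finally, our lower bounds do not apply to translations that inspect the whole program, and Theorem~\ref{thm:large} gives no useful bound on cost when the multiplicity is $\Delta$ or more.

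\end{document}
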